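# Free-Ridge: instance-optimal regression with feature groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** When features come in $K$ groups, it is common to fit ridge regression with one penalty per group. Ignatiadis and Lolas showed how to tune these penalties optimally under a random effects model. We ask for the best use of the grouping when the coefficients are fixed and the competitors are not restricted to ridge regression. Our benchmark is the best predictor, chosen separately for each instance, that is unaffected by rotations within groups. We consider Gaussian data with $p\asymp n$, arbitrary well-conditioned covariance within groups, and a bounded number of factors shared between groups. We prove that a single polynomial-time predictor attains the benchmark, uniformly over instances. It fits a noncommutative polynomial in the Gram matrices of the groups. Under arbitrary dependence between groups, it still matches optimally tuned group ridge regression and every equivariant predictor of bounded degree. In that generality, no procedure can attain the full benchmark.

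## 1 Introduction

Many regression problems come with a partition of the $p$ features into groups of sizes $p_1,\dots,p_K$, such as the assays of a multi-omics study. We consider independent observations
$$x_i\sim\mathcal N(0,\Sigma),\qquad Y_i=x_i^\top w+\sigma\nu_i,\qquad \nu_i\sim\mathcal N(0,1),\qquad i=1,\dots,n+1,\tag{1}$$
with noise independent of the features. The instance $\theta=(\Sigma,w,\sigma)$ is deterministic and unknown. A predictor $h$ computes a guess $\widehat Y$ of $Y_{n+1}$ from $x_1,\dots,x_{n+1}$ and $Y_1,\dots,Y_n$. Its risk is $R(h;\theta)=\mathbb E(Y_{n+1}-\widehat Y)^2$.

The standard way to use the partition is group ridge regression,
$$\widehat w(\lambda)=\arg\min_w\Big\{\frac1{2n}\sum_{i\le n}(Y_i-x_i^\top w)^2+\sum_{g=1}^K\frac{\lambda_g}2|w_g|^2\Big\}.\tag{2}$$
Ignatiadis and Lolas (2020) proved that their σ-Ridge method asymptotically matches the best choice of $\lambda$. Their theorem assumes that $w$ consists of independent random effects, and it compares only estimators of the form (2). It leaves open the question that motivates it: how well can one predict when the partition is all that one knows about the features?

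Call a predictor **equivariant** if its output is unchanged when the features of each group are rotated by an orthogonal matrix, the same one for all observations. Examples are σ-Ridge, the cross-validated Group Lasso, principal component regression and partial least squares. Fully connected networks trained by gradient descent from an i.i.d. Gaussian initialization also qualify, after averaging over the initialization. The Lasso does not, since it uses a preferred basis within groups. Our benchmark is
$$R^*(\theta)=\inf\{R(h;\theta):h\text{ equivariant}\}.\tag{3}$$
The infimum is taken separately for each $\theta$. This oracle therefore knows $\theta$ up to the rotations, may be nonlinear in the responses, and has unlimited computing time.

We introduce **Free-Ridge regression** and prove the following.

1. **Instance optimality.** If the cross-covariances between groups have bounded rank, Free-Ridge attains $R^*(\theta)+o(1)$ uniformly in $\theta$ (Theorem 1). The best group ridge estimator can miss almost all of the signal that this oracle captures.
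2. **Independent groups.** Here the oracle is attained by ridge regression on the sample principal components of each group, with penalties that depend on the eigenvalue (Theorem 2).
3. **Arbitrary covariance.** Free-Ridge matches optimally tuned group ridge regression and all equivariant polynomial predictors of bounded degree (Theorem 3).
4. **Some restriction is necessary.** For two groups whose cross-covariance has rank proportional to $n$, no predictor attains $R^*$, even with $\Sigma$ known (Theorem 4).

### 1.1 How does Free-Ridge regression work?

Let $G_g$ be the Gram matrix of group $g$, test point included. The group ridge prediction can be read off the last row of a matrix of the form $(I+\sum_gG_g/\lambda_g)^{-1}$. Free-Ridge replaces this matrix by a general polynomial in the noncommuting matrices $G_1,\dots,G_K$, and fits its coefficients by solving one linear system.

The main work is the lower bound on $R^*$. It reduces to showing that the score of the responses, given the Gram matrices, is nearly such a polynomial applied to the responses. The conditional law in question is a coupled integral over $K$ orthogonal groups. We integrate by parts along rotations that mix only principal components with nearly equal eigenvalues. The within-group covariances barely react to these rotations, and what remains is a finite linear system whose coefficients are functions of the $G_g$. A second integration by parts shows that this system is invertible outside a subspace of small dimension.

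### 1.2 Related work

Group ridge regression with empirical Bayes penalties was developed by van de Wiel et al. (2016) and analyzed by Ignatiadis and Lolas (2020). Our rank condition includes the block-diagonal-plus-finite-rank assumption (A2) under which the latter derive their risk formula. Their optimality theorem allows any well-conditioned covariance and non-Gaussian data, but needs random effects.

For $K=1$, Dicker (2016) proved that ridge regression is asymptotically minimax over spheres when $\Sigma=I$, and Lolas (2020) studied general spectral shrinkage under random effects. For fixed $w$, Lecoiu, Mukherjee and Sur (2026) found the best spectral shrinker under spiked covariance. The closest method to ours is that of Lu, Goodhill and Hu (2026), who minimize leave-one-out error over polynomials in one sample covariance matrix. They obtain rates under general distributions, relative to the best spectral filter. For $K=1$, Free-Ridge is a generalized cross-validation analogue of their method. We know of no earlier result that attains (3) for several groups with unknown covariance.

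Equivariant oracles come from compound decision theory (Hannan and Robbins, 1955) and are familiar in covariance estimation (Ledoit and Péché, 2011). Our fitting criterion is score matching (Hyvärinen, 2005). Lemma 4 is a Schwinger–Dyson identity, of the kind used by Collins, Guionnet and Maurel-Segala (2009) at weak coupling. Lemma 3 is a weak form of eigenstate thermalization (cf. Cipolloni, Erdős and Schröder, 2021), which we prove by convexity. Theorem 4 uses Harrow's (2008) passage from Cayley expanders to matrix expanders.

### 1.3 Outline

Section 2 defines the method. Section 3 expresses risks through a score and states the key approximation result. Section 4 contains the theorems, and Section 5 lists limitations. The remaining proofs are in Appendices A–C.

## 2 The proposed method: Free-Ridge regression

### 2.1 Ridge regression through Gram matrices

Put $N=n+1$. Let $X=(X_1,\dots,X_K)$ be the $N\times p$ matrix with rows $x_i^\top/\sqrt N$. Let $y=(Y_i)/\sqrt N$ and $\varepsilon=(\nu_i)/\sqrt N$, so that $y=Xw+\sigma\varepsilon$. Write
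$$G_g=X_gX_g^\top,\qquad S_g=X_g^\top X_g,\qquad G=(G_1,\dots,G_K),\qquad \tau=N^{-1}\operatorname{Tr}.$$

For continuous functions $\varphi_g\ge0$ with $\varphi_g(0)=0$, define the predictor $h_\varphi$ by
$$\Omega_\varphi=\Big(I+\sum_g\varphi_g(G_g)\Big)^{-1},\qquad \widehat Y=-\frac1{(\Omega_\varphi)_{NN}}\sum_{j\le n}(\Omega_\varphi)_{Nj}Y_j .\tag{4}$$
By block inversion, this is ridge regression on the principal components of the $X_g$. A component of group $g$ with eigenvalue $x$ receives a penalty proportional to $x/\varphi_g(x)$. The choice $\varphi_g(x)=Nx/(n\lambda_g)$ gives (2), which we denote by $h_\lambda$.

### 2.2 Learning the matrix $\Omega$

For a word $a=(g_1,\dots,g_k)$ let $G_a=G_{g_1}\cdots G_{g_k}$, with $G_\emptyset=I$. A *polynomial* is a finite sum $P_c(G)=\sum_ac_aG_a$. Let $G^\circ$ and $y^\circ$ be obtained by setting the last row of $X$ and the last entry of $y$ to zero.

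Take $d=\lceil\sqrt{\log n}\rceil$ and $\eta=1/\log n$. Over words of length at most $d$, compute
$$\widehat c=\arg\min_c\big\{|P_c(G^\circ)y^\circ|^2-2\tau(P_c(G^\circ))+\eta|c|^2\big\},\qquad\widehat\kappa=\tau(P_{\widehat c}(G^\circ)).$$
The Free-Ridge predictor $\widehat h$ outputs
$$\widehat Y=-\frac1{\widehat\kappa}\sum_{j\le n}P_{\widehat c}(G)_{Nj}\,Y_j .$$
It is equivariant and requires no knowledge of $\theta$. There are $n^{o(1)}$ words, so the cost is $n^{3+o(1)}$ operations when $p\asymp n$.

## 3 Asymptotics of equivariant prediction

Fix $K$, $B\ge1$ and $r\ge0$. Let $\mathcal P_n$ be the set of instances satisfying:

- **(HD1)** $1/B\le p_g/n\le B$ for all $g$.
- **(HD2)** $\sigma^2$ and the eigenvalues of $\Sigma$ lie in $[1/B,B]$, and $|w|^2\le B$.

Let $\mathcal P_n(r)$ be the subset that also satisfies:

- **(LR)** $\operatorname{rank}\Sigma_{gg'}\le r$ for all $g\ne g'$.

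Constants $C$ depend only on $K,B,r$ unless stated otherwise. Limits are taken along arbitrary sequences of instances, and no limiting spectrum is assumed. We fix $\Lambda$ such that the event $\mathcal B=\{\max_g\|G_g\|\le\Lambda\}$ fails with exponentially small probability.

Let $\mathcal D$ be the σ-field generated by $(G,y)$. The central object is the score
$$\rho=\sigma^{-1}\,\mathbb E[\varepsilon\mid\mathcal D].$$
For a $G$-measurable matrix $\Omega$ with finite moments, put $J(\Omega)=\mathbb E[2\tau(\Omega)-|\Omega y|^2]$.

**Lemma 1.** *For every instance, $1/R^*\le\mathbb E|\rho|^2\le\sigma^{-2}$. Moreover,*
$$J(\Omega)=\mathbb E|\rho|^2-\mathbb E|\Omega y-\rho|^2,\qquad \mathbb E|\Omega\rho|^2\le\sigma^{-2}\,\mathbb E\,\tau(\Omega^\top\Omega).\tag{5}$$

**Lemma 2.** *Along any sequence in $\mathcal P_n$:*

*(a) $R(\widehat h)\le C$ for large $n$, and $1/R(\widehat h)\ge J(P)-o(1)$ for every fixed polynomial $P$.*

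*(b) Suppose that $\varphi_g(x)/(1+x)$ is bounded uniformly in $x$ and $n$, and that each $\varphi_g$ converges uniformly on $[0,\Lambda]$. Then $1/R(h_\varphi)=\max_{s\in\mathbb R}J(s\Omega_\varphi)+o(1)$.*

### 3.1 The score under shared factors

By these lemmas, Free-Ridge attains the oracle risk whenever $\rho$ is close to some $P(G)y$. Our key result is that (LR) guarantees this.

**Proposition 1.** *For every sequence in $\mathcal P_n(r)$ and every $\delta\in(0,1)$, there are a subsequence and a fixed polynomial $P$ along which*
$$\limsup\ \mathbb E|P(G)y-\rho|^2\le C\delta .$$

## 4 High-dimensional optimality of Free-Ridge

**Theorem 1 (Instance optimality).** *For all fixed $K,B,r$,*
$$\lim_{n\to\infty}\ \sup_{\theta\in\mathcal P_n(r)}\big\{R(\widehat h;\theta)-R^*(\theta)\big\}=0 .$$

The theorem also bears on predictors that are not equivariant. Let $\mathcal U=O(p_1)\times\dots\times O(p_K)$, acting by $U\theta=(U\Sigma U^\top,Uw,\sigma)$. Averaging any predictor $h$ over $\mathcal U$ makes it equivariant, so Jensen's inequality gives
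$$R^*(\theta)\le\int_{\mathcal U}R(h;U\theta)\,dU .\tag{6}$$
Combining (6) with Theorem 1 gives the following.

**Corollary 1.** *Among all predictors, Free-Ridge is asymptotically minimax over every $\mathcal U$-invariant subset of $\mathcal P_n(r)$. It is asymptotically Bayes for every $\mathcal U$-invariant prior on $\mathcal P_n(r)$.*

### 4.1 Free-Ridge and group ridge regression

One shared factor can separate $R^*$ widely from the risk of (2). Let $\gamma$ be large, $p_g=\lfloor\gamma n\rfloor$ and $\mu=\sqrt\gamma/2$. Take
$$\Sigma=I+K\mu\,vv^\top,\qquad w=v/\sqrt{1+K\mu},\qquad\sigma=1,$$
where each block of $v$ has norm $K^{-1/2}$. Predicting zero has risk $2$.

The equivariant estimator $(nK\mu)^{-1}\sum_{i\le n}x_iY_i$ has squared bias $(K\mu)^{-2}$ and variance $8/K+o(1)$. Hence $R^*\le1+9/K+o(1)$.

On the other hand, $\max_g\|G_g-\gamma I\|\le4\sqrt\gamma$ with probability tending to one. For every $\lambda$, the matrix in (4) is then a multiple of $I+O(\gamma^{-1/2})$. By exchangeability, $R(h_\lambda)\ge2-O(\gamma^{-1/2})-o(1)$, with an absolute implied constant. So for large $K$ and $\gamma$, group ridge regression captures almost none of the signal and Free-Ridge captures almost all of it.

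For independent groups, ridge regression is optimal once it is applied to principal components.

**Theorem 2 (Independent groups).** $\ \sup_{\theta\in\mathcal P_n(0)}\{\inf_\varphi R(h_\varphi;\theta)-R^*(\theta)\}\to0$.

### 4.2 Arbitrary covariance

**Theorem 3.** *Fix $\lambda_0>0$ and $d_0\in\mathbb N$. Let $\mathcal C$ consist of the predictors $h_\lambda$ with $\lambda\in[\lambda_0,\infty]^K$, together with all equivariant predictors that are polynomials of degree at most $d_0$ in the data. Then*
$$\limsup_{n\to\infty}\ \sup_{\theta\in\mathcal P_n}\big\{R(\widehat h;\theta)-\inf_{h\in\mathcal C}R(h;\theta)\big\}\le0 .$$

The class $\mathcal C$ cannot be enlarged to all equivariant predictors, for Free-Ridge or for any other method.

**Theorem 4 (Impossibility).** *Let $K=2$, let $\zeta>0$ be sufficiently small, and let $\sigma=1/\zeta$. There are covariances $\Sigma_n$ with $p_1=p_2\sim\zeta n/2$ and spectrum in $[1/2,3/2]$ such that every sequence of predictors $h_n$ satisfies*
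$$\liminf_{n\to\infty}\ \sup_{|w|=1}\big\{R(h_n;\Sigma_n,w,\sigma)-R^*(\Sigma_n,w,\sigma)\big\}\ge\tfrac13 .$$

In this construction the covariance is rigid enough that the features alone reveal the hidden rotation. The oracle can then locate $w$ without learning it from the responses.

### 4.3 Proof of Theorem 1

Since $\widehat h$ is equivariant, $R^*\le R(\widehat h)$. Suppose that $R(\widehat h)-R^*\ge c>0$ along a sequence in $\mathcal P_n(r)$. Take the subsequence and polynomial of Proposition 1. Lemmas 1 and 2 give
$$\frac1{R^*}-\frac1{R(\widehat h)}\le\mathbb E|\rho|^2-J(P)+o(1)=\mathbb E|Py-\rho|^2+o(1)\le C\delta+o(1).$$
Both risks are at most $C$, so $R(\widehat h)-R^*\le C\delta+o(1)$. For small $\delta$ this is a contradiction. ∎

## 5 Discussion

When the groups share boundedly many factors, one linear smoother built from their Gram matrices is asymptotically as good as any equivariant method, at every coefficient vector.

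The results have several limitations. The proofs use Gaussian features and noise, and they give no useful rate of convergence. The choices of $d$ and $\eta$ are made for the asymptotics, and we have not studied finite-sample performance. Theorem 1 covers bounded cross-rank and Theorem 4 covers cross-rank proportional to $n$. The growth rate at which the oracle becomes unattainable remains open.

## A Proofs for Section 3: Lemmas 1 and 2

**Proof of Lemma 1.** The Gram matrices determine $X$ up to $\mathcal U$. An equivariant prediction $\widehat Y$ is therefore a function of $G$ and $Y_1,\dots,Y_n$. The residual $Y_N-\widehat Y$ is $\mathcal D$-measurable, and it equals $\sigma\nu_N$ plus a term independent of $\nu_N$. If the risk is finite, then
$$1=\mathbb E\big[(Y_N-\widehat Y)\sqrt N\rho_N\big]\le R(h)^{1/2}(N\,\mathbb E\rho_N^2)^{1/2}.$$
By exchangeability $N\mathbb E\rho_N^2=\mathbb E|\rho|^2$, so $1/R^*\le\mathbb E|\rho|^2$.

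Since $\varepsilon$ is independent of $X$, we have $\mathbb E\langle\Omega y,\rho\rangle=\sigma^{-1}\mathbb E\langle\Omega y,\varepsilon\rangle=\mathbb E\tau(\Omega)$. This gives the identity in (5). Jensen's inequality gives $\mathbb E|\Omega\rho|^2\le\sigma^{-2}\mathbb E|\Omega\varepsilon|^2$, which is the inequality in (5). Taking $\Omega=I$ bounds $\mathbb E|\rho|^2$. ∎

**Proof of Lemma 2.** Write $O_*(x)$ for a random variable whose $L^q$ norm is at most $xn^{o(1)}$ for each fixed $q$, uniformly over words of length at most $2d$. Let $M=2+\|X\|+|y|+|\varepsilon|$. Gaussian tail bounds give $\|M\|_{L^q}\le C$ for $q\le n$, so $M^{Cd}=O_*(1)$.

*Concentration.* Put $H_{ab}=\mathbb E\langle G_ay,G_by\rangle$ and $t_a=\mathbb E\tau(G_a)=\mathbb E(G_a)_{NN}$. As functions of the underlying standard Gaussians, the four quantities below have gradients bounded by $CM^{Cd}/\sqrt N$. The Gaussian Poincaré inequality in $L^q$ gives
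$$\langle G_ay,G_by\rangle-H_{ab},\quad\tau(G_a)-t_a,\quad(G_a)_{NN}-t_a,\quad\langle G_ay,\varepsilon\rangle-\sigma t_a\ =\ O_*(n^{-1/2}).\tag{7}$$
The law of $(X,y)$ is invariant under left multiplication by $O(N)$. Hence $G_ay$ is spherically symmetric, and $(G_ay)_N=O_*(n^{-1/2})$.

Let $\widehat H_{ab}=\langle G^\circ_ay^\circ,G^\circ_by^\circ\rangle$ and $\widehat t_a=\tau(G_a^\circ)$. These arise from the full-sample quantities by inserting factors $I-e_Ne_N^\top$. Expand these factors. In $\widehat H_{ab}$ each correction term contains some $(G_{a'}y)_N$, and in $\widehat t_a$ each is the normalized trace of a rank-one matrix. Thus $\widehat H-H$ and $\widehat t-t$ are $O_*(n^{-1/2})$.

*(a)* We have $\widehat c=(\widehat H+\eta I)^{-1}\widehat t$ and
$$\widehat\kappa=\max_c\{2c^\top\widehat t-c^\top(\widehat H+\eta I)c\}\ge(|y|^2+\eta)^{-1},$$
where the bound uses only the empty word. Define $c^*$ and $\kappa^*$ in the same way from $H$ and $t$. Then
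$$\kappa^*=\max_c\{J(P_c)-\eta|c|^2\}\in[1/C,\sigma^{-2}].$$
Both $1/\eta$ and the number of words are $n^{o(1)}$. So $|c^*|\le n^{o(1)}$, and $\widehat c-c^*$ and $\widehat\kappa-\kappa^*$ are $O_*(n^{-1/2})$. Therefore
$$Y_N-\widehat Y=\frac{\sqrt N(P_{\widehat c}\,y)_N+(\widehat\kappa-(P_{\widehat c})_{NN})Y_N}{\widehat\kappa}=\frac{\sqrt N(P_{c^*}y)_N}{\kappa^*}+O_*(n^{-1/2}).$$
By exchangeability, $N\mathbb E(P_{c^*}y)_N^2=c^{*\top}Hc^*\le\kappa^*$. Hence $R(\widehat h)\le1/\kappa^*+o(1)$. Since $d\to\infty$ and $\eta\to0$, we have $\kappa^*\ge J(P)-o(1)$ for each fixed $P$.

*(b)* Write $\Omega=\Omega_\varphi$. The residual of $h_\varphi$ is $\sqrt N(\Omega y)_N/\Omega_{NN}$. The numerator has bounded moments by spherical symmetry, and $1/\Omega_{NN}=O(M^2)$. On $\mathcal B$, for large $n$, $\Omega$ is within any prescribed distance of a fixed polynomial, by the Weierstrass theorem. So (7) gives $\Omega_{NN}-\mathbb E\tau(\Omega)\to0$ in probability. It follows that
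$$R(h_\varphi)=\frac{\mathbb E|\Omega y|^2}{(\mathbb E\tau(\Omega))^2}+o(1).$$
The ratio equals $1/\max_sJ(s\Omega)$, and it is bounded away from $0$ and $\infty$. ∎

## B Proofs for Section 3: Proposition 1

Put $\Theta_g=\Sigma_{gg}^{-1}$, so that $0\preceq\Theta_g\preceq BI$.

### B.1 An eigenvector overlap bound

For an interval $\mathcal I$, consider the span of the eigenvectors of $S_g$ with eigenvalue in $\mathcal I$. Let $\operatorname{osc}_g(\mathcal I)$ be the maximum minus the minimum of $u^\top\Theta_gu$ over unit vectors in this span, and zero if the span is trivial.

**Lemma 3.** *If the intervals $\mathcal I_b$ are disjoint and have length $2\Delta$, with $\Delta\le1$, then $\mathbb E\sum_b\operatorname{osc}_g(\mathcal I_b)\le C\Delta^{-1/2}$.*

*Proof.* We drop the index $g$. Lebesgue measure is invariant under $X\mapsto XO$. We may therefore write $S=VDV^\top$ with $D$ diagonal, where given $D$ the matrix $V$ has Haar density proportional to $\exp(-\frac N2\operatorname{Tr}DV^\top\Theta V)$. For symmetric $M$ define
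$$\Phi(M)=\log\int\exp\big(-\tfrac N2\operatorname{Tr}MO^\top\Theta O\big)\,dO .$$

The function $\Phi$ is convex and invariant under conjugation. Its gradient is $-\frac N2$ times a weighted average of the matrices $O^\top\Theta O$. This gradient commutes with every orthogonal matrix that commutes with $M$. Hence $\nabla\Phi(M)=-\frac N2\omega_M(M)$ for a scalar function $\omega_M$ with values in $[0,B]$.

Let $M'$ be $M$ with two eigenvectors exchanged. The inequality $\langle\nabla\Phi(M)-\nabla\Phi(M'),M-M'\rangle\ge0$ shows that $\omega_M$ is nonincreasing on the spectrum. Extend it to a nonincreasing function $\mathbb R\to[0,B]$.

For each $b$ choose unit vectors $u_b,u_b'$ in the spectral subspace of $D$ for $\mathcal I_b$, omitting trivial subspaces. For $t>0$ set $E=t\sum_b(u_bu_b^\top-u_b'u_b'^\top)$ and $M=D-E$. By convexity,
$$\log\mathbb E\big[e^{\frac N2\operatorname{Tr}EV^\top\Theta V}\mid D\big]=\Phi(M)-\Phi(D)\le\frac{Nt}2\sum_b\big(u_b^\top\omega_M(M)u_b-u_b'^\top\omega_M(M)u_b'\big).$$
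The matrix $M$ preserves the $b$-th subspace, and its spectrum there lies in $\mathcal I_b+[-t,t]$. So the $b$-th term is at most the variation of $\omega_M$ on that interval. Each point lies in at most $2+t/\Delta$ of these intervals. By monotonicity, the sum is at most $B(2+t/\Delta)$.

Now let $u_b,u_b'$ range over $\frac14$-nets of their unit spheres. This gives at most $9^{2p_g}$ matrices $E$, and the largest value of $\operatorname{Tr}EV^\top\Theta V$ among them is at least $\frac t2\sum_b\operatorname{osc}(\mathcal I_b)$. Bounding the maximum of the exponentials by their sum,
$$\frac{Nt}4\,\mathbb E\sum_b\operatorname{osc}(\mathcal I_b)\le2p_g\log9+\frac{Nt}2B\Big(2+\frac t\Delta\Big).$$
Take $t=\sqrt\Delta$. ∎

### B.2 Integration by parts

Under (LR), the symmetric matrix
$$\Sigma^{-1}-\operatorname{diag}(\Theta_g)=\Sigma^{-1}\big(\operatorname{diag}(\Sigma_{gg})-\Sigma\big)\operatorname{diag}(\Theta_g)$$
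has rank at most $K^2r$. In each $\mathbb R^{p_g}$ choose $K^2r+1$ orthonormal vectors $\ell_s$, $s\in\mathcal S_g$, whose span contains $w_g$ and the $g$-th block of the range of this matrix. Viewing the $\ell_s$ as vectors in $\mathbb R^p$, we have
$$\Sigma^{-1}=\operatorname{diag}(\Theta_g)+\sum_{s,t}L_{st}\ell_s\ell_t^\top,\qquad w=\sum_s\beta_s\ell_s,$$
with $L$ symmetric and $\|L\|+|\beta|\le C$.

Put $z_s=X_g\ell_s\in\mathbb R^N$ for $s\in\mathcal S_g$, and stack these vectors into $Z$. The density of $(X,y)$ is proportional to $e^{-N\mathcal H}$, where
$$\mathcal H=\frac12\sum_g\operatorname{Tr}X_g\Theta_gX_g^\top+\frac12\sum_{s,t}L_{st}\langle z_s,z_t\rangle+\frac1{2\sigma^2}\Big|y-\sum_s\beta_sz_s\Big|^2 .$$
Let $v_t$ be the gradient of the last two terms with respect to $z_t$. With scalar matrices acting blockwise,
$$v=(L+\sigma^{-2}\beta\beta^\top)Z-\sigma^{-2}\beta y=LZ-\sigma^{-1}\beta\varepsilon .\tag{8}$$

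Fix $g$, and write $X,G,S,\Theta$ for $X_g,G_g,S_g,\Theta_g$ in the rest of this subsection. Let $\chi$ be smooth and compactly supported, with $\chi(0)=0$. For $s,t\in\mathcal S_g$ define
$$k=\tau(\chi(G)),\qquad Q_{st}=\ell_s^\top\chi(S)\ell_t,\qquad W_{st}=\langle z_s,\chi(G)v_t\rangle,$$
$$\xi_s=X\chi(S)(S\Theta-\Theta S)\chi(S)\ell_s .$$

**Lemma 4.** *Let $s\in\mathcal S_g$. Let $f=f_0+\sum_tD_tz_t$, where $f_0\in L^2$ and the bounded matrices $D_t$ are $\mathcal D$-measurable. Then, with the sums below over $t\in\mathcal S_g$,*
$$\begin{aligned}&\mathbb E\Big\langle f,\ \chi(G)\Big\{kz_s+\sum_t(Q_{st}Gv_t-W_{st}z_t)\Big\}+\xi_s\Big\rangle\\&\quad=\mathbb E\sum_tQ_{st}\,\tau(D_tG\chi(G))+\frac1N\,\mathbb E\Big[\langle f,\chi(G)^2z_s\rangle-\sum_t\langle\chi(G)z_t,D_t\chi(G)z_s\rangle\Big].\end{aligned}$$

*Proof.* By invariance of Lebesgue measure, we may first integrate over an orbit $X=X_0O$, $O\in O(p_g)$, with respect to Haar measure. The other groups and $y$ are held fixed, so $\mathcal D$-measurable quantities are constant on the orbit.

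Put $a=X^\top\chi(G)f$ and $u=\chi(S)\ell_s$. Consider the tangent vector field $\dot X=X(au^\top-ua^\top)$. Along it,
$$\dot z_t=Q_{st}G\chi(G)f-\langle\chi(G)f,z_t\rangle\,\chi(G)z_s\qquad(t\in\mathcal S_g),\tag{9}$$
and therefore
$$\dot{\mathcal H}=a^\top(S\Theta-\Theta S)u+\sum_t\langle v_t,\dot z_t\rangle=\Big\langle f,\ \xi_s+\chi(G)\sum_t(Q_{st}Gv_t-W_{st}z_t)\Big\rangle .$$

The fields $\partial_{ij}O=(e_ie_j^\top-e_je_i^\top)O$ preserve Haar measure. Our field equals $\sum_{i,j}a_i'u_j'\partial_{ij}$, where $a'=X_0^\top\chi(G)f$ and $u'=\chi(X_0^\top X_0)O\ell_s$. If $f$ is constant on the orbit, the divergence is
$$\sum_{i,j}a_i'\,\partial_{ij}u_j'=a^\top\chi(S)\ell_s-\operatorname{Tr}\chi(S)\,a^\top\ell_s=\langle f,\chi(G)^2z_s\rangle-Nk\langle f,\chi(G)z_s\rangle .$$

In general we must add, for each $i$, the derivative of $f_i$ along the field built from $e_i$ in place of $f$. By (9), these derivatives sum to
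$$\sum_t\big[Q_{st}\operatorname{Tr}(D_tG\chi(G))-\langle\chi(G)z_t,D_t\chi(G)z_s\rangle\big].$$
Integration by parts against $e^{-N\mathcal H}$ shows that the expected divergence equals $N\,\mathbb E\dot{\mathcal H}$. Rearranging gives the claim. ∎

### B.3 Proof of Proposition 1

Write $\mathbb E_0[\,\cdot\,]=\mathbb E[\,\cdot\,1_{\mathcal B}]$ and $\|F\|_0^2=\mathbb E_0|F|^2$. Let $\mathcal A$ be the closure of the polynomials under convergence in operator norm, uniformly over tuples $0\preceq G_g\preceq\Lambda I$ of all sizes. Matrices with entries in $\mathcal A$ are closed under products, transposes, and continuous functions of symmetric elements.

The event $\mathcal B^c$ contributes $o(1)$ for any fixed polynomial. It therefore suffices to find $\Omega\in\mathcal A$ with $\limsup\|\Omega y-\rho\|_0^2\le C\delta$.

**Step 1: Spectral windows.** Put $\Delta=\delta^{16}$ and $\mathcal I_b=((b-1)\Delta,(b+1)\Delta)$ for $0\le b\le\Lambda/\Delta+1$. Choose smooth $\chi_b\ge0$ supported in $\mathcal I_b$ such that $\sum_b\chi_b^2\le1$, with equality on $[0,\Lambda]$. In particular $\sum_b\chi_b\le2$.

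For each group, whose index we suppress, and each $b\ge2$, let $k_b,Q_b,W_b,\xi_{b,s}$ be the quantities of Section B.2 for $\chi=\chi_b$. Pass to a subsequence along which $L,\beta,\sigma$ converge, and along which
$$\mathbb Ek_b\to\bar k_b,\qquad\mathbb EQ_b\to\bar Q_b,\qquad\mathbb EW_b\to\bar W_b,$$
$$\mathbb E\sum_{t\in\mathcal S_g}\langle v_t,\chi_b(G_g)v_t\rangle\to\bar u_b,\qquad\mathbb E\operatorname{osc}_g(\mathcal I_b)^2\to o_b^2 .$$
A Lipschitz function of a symmetric matrix is Lipschitz in Frobenius norm. So the Poincaré inequality, used as in (7), shows that $k_b,Q_b,W_b$ converge to these limits in $L^4$.

Call $b\ge2$ *good* if
$$\bar k_b>0,\qquad\operatorname{Tr}\bar Q_b+\bar u_b\le\bar k_b/\delta,\qquad\Delta o_b\le\delta^3\bar k_b,$$
and *bad* otherwise. We have $\sum_b(\operatorname{Tr}\bar Q_b+\bar u_b)\le C$. Apply Lemma 3 to even and odd $b$ separately. Since $\operatorname{osc}_g\le B$, this gives $\sum_bo_b^2\le C\Delta^{-1/2}$, and Cauchy–Schwarz gives $\sum_bo_b\le C\Delta^{-3/4}$. Hence
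$$\sum_{b\text{ bad}}\bar k_b\le C\delta+C\Delta^{1/4}\delta^{-3}\le C\delta .$$
Put $\psi_g=\chi_0^2+\chi_1^2+\sum_{b\text{ good}}\chi_b^2$. On $[0,\Lambda]$ we have $0\le1-\psi_g\le\sum_{b\text{ bad}}\chi_b$, so
$$\limsup\ \mathbb E_0\,\tau(I-\psi_g(G_g))\le C\delta .\tag{10}$$

**Step 2: A linear system.** Define block matrices $\Psi,\mathcal Q,\mathcal W$ over $\mathcal A$, whose entries vanish unless $s,t$ lie in the same $\mathcal S_g$, by
$$\Psi_{st}=1_{s=t}\,\psi_g(G_g),\qquad\mathcal Q_{st}=\sum_{b\text{ good}}\frac{\bar Q_{b,st}}{\bar k_b}G_g\chi_b(G_g)^2,\qquad\mathcal W_{st}=\sum_{b\text{ good}}\frac{\bar W_{b,st}}{\bar k_b}\chi_b(G_g)^2 .$$
Using the limiting values of $L,\beta,\sigma$, put
$$T=\Psi+\mathcal Q(L+\sigma^{-2}\beta\beta^\top)-\mathcal W,\qquad A=\sigma^{-2}\mathcal Q\beta .$$
By (8), $TZ-Ay$ equals $\Psi Z+\mathcal Qv-\mathcal WZ$ up to $o(1)$ in $L^2$. We keep the notation $\tau=N^{-1}\operatorname{Tr}$ for block matrices.

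Let $F=F_0+DZ$, where $F_0\in L^2$ and $D$ are $\mathcal D$-measurable and $\|D\|\le1$. We claim that, uniformly over such $F$,
$$\big|\mathbb E_0\langle F,TZ-Ay\rangle-\mathbb E_0\tau(D\mathcal Q)\big|\le(C\delta^3+o(1))\|F\|_0+o(1).\tag{11}$$

Apply Lemma 4 with $f=1_{\mathcal B}\,\bar k_b^{-1}\chi_b(G_g)F_s$, and sum over $g$, $s\in\mathcal S_g$ and good $b$. The terms with a factor $1/N$, and the replacement of coefficients by their limits, contribute $o(1)(1+\|F\|_0)$. Two errors remain.

First, the windows $b=0,1$ occur in $\Psi Z$ but not in the sum. They contribute little, because
$$|(\chi_0^2+\chi_1^2)(G_g)z_s|=|X_g(\chi_0^2+\chi_1^2)(S_g)\ell_s|\le\sqrt{2\Delta}.$$

Second, there are the commutator terms $\xi_{b,s}$. On the spectral subspace of $S_g$ for $\mathcal I_b$, the matrix $S_g$ is within $\Delta$ of a scalar, and the compression of $\Theta_g$ is within $\operatorname{osc}_g(\mathcal I_b)/2$ of a scalar. Thus on $\mathcal B$,
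$$|\xi_{b,s}|^2\le\Lambda\Delta^2\operatorname{osc}_g(\mathcal I_b)^2\,Q_{b,ss}.$$
Since $\sum_b\chi_b^2\le1$, it follows that
$$\limsup\Big\|\sum_{b\text{ good}}\bar k_b^{-1}\chi_b(G_g)\xi_{b,s}\Big\|_0^2\le\Lambda\sum_{b\text{ good}}\frac{\Delta^2o_b^2}{\bar k_b^2}\,\bar Q_{b,ss}\le2\Lambda\delta^6 .$$
This proves (11).

Let $m=\mathbb E[Z\mid\mathcal D]$. Taking $D=0$ and $F=Tm-Ay$ in (11) gives
$$\limsup\|Tm-Ay\|_0\le C\delta^3 .\tag{12}$$

**Step 3: $T$ has few small singular values.** We first show that, on $\mathcal B$,
$$(T-\Psi)(T-\Psi)^\top\preceq C\delta^{-1}\mathcal Q .\tag{13}$$
We have $0\preceq\mathcal Q\preceq(\Lambda/\delta)I$, which handles the term $\mathcal Q(L+\sigma^{-2}\beta\beta^\top)$.

For $\mathcal W$, use Cauchy–Schwarz together with $S_g\chi_b(S_g)\preceq(b+1)\Delta\,\chi_b(S_g)$. For good $b$ and every $x\in\mathcal I_b$, this gives
$$\bar W_b\bar W_b^\top\preceq(b+1)\Delta\,\bar u_b\,\bar Q_b\preceq3x\,\delta^{-1}\bar k_b\bar Q_b .$$
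At each eigenvalue $x$ of $G_g$, apply convexity of $M\mapsto MM^\top$ with weights $\chi_b(x)^2$. We obtain $\mathcal W\mathcal W^\top\preceq3\delta^{-1}\mathcal Q$, and (13) follows.

Let $\Pi$ be the spectral projection of $TT^\top$ for $[0,\delta^4]$, so that $\|\Pi T\|\le\delta^2$. Take $F=\Pi(Z-m)$. Since $\mathbb E[F\mid\mathcal D]=0$,
$$\mathbb E_0\langle F,TZ-Ay\rangle=\mathbb E_0\langle Z-m,\Pi T(Z-m)\rangle\le C\delta^2 .$$
By (11), $\limsup\mathbb E_0\tau(\Pi\mathcal Q)\le C\delta^2$. Now take squared Frobenius norms in the identity
$$\Pi=\Pi T+\Pi(I-\Psi)-\Pi(T-\Psi).$$
Using (10) and (13), we get
$$\limsup\ \mathbb E_0\operatorname{rank}(\Pi)/N\le C(\delta^4+\delta+\delta^{-1}\delta^2)\le C\delta .\tag{14}$$

**Step 4: Solving the system.** Let $T^\dagger=\phi(T^\top T)T^\top$, where $\phi(x)=1/\max(x,\delta^4)$. This matrix has entries in $\mathcal A$ and norm at most $\delta^{-2}$. The matrix $I-T^\dagger T$ has norm at most one and rank at most $\operatorname{rank}\Pi$. We have
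$$m=T^\dagger Ay+(I-T^\dagger T)m+T^\dagger(Tm-Ay),\qquad\sigma^2\rho=y-\beta^\top m .$$
With the limiting $\beta$ and $\sigma$, define
$$\Omega_0=\sigma^{-2}(I-\beta^\top T^\dagger A),\qquad E=-\sigma^{-2}\beta^\top(I-T^\dagger T).$$
By (12), $\rho=\Omega_0y+Em+e$ with $\limsup\|e\|_0\le C\delta$.

It remains to remove $Em$. Let $\Gamma=\delta(\delta I+EE^\top)^{-1}\in\mathcal A$. Then $0\preceq\Gamma\preceq I$, $\|\Gamma E\|\le\sqrt\delta$, and $\operatorname{rank}(I-\Gamma)\le\operatorname{rank}\Pi$. Moreover,
$$\rho-\Gamma\Omega_0y=(I-\Gamma)\rho+\Gamma Em+\Gamma e .$$
By (5) and (14), the first term has $\|\cdot\|_0^2\le C\delta+o(1)$. The other two terms satisfy the same bound. So $\Omega=\Gamma\Omega_0$ has the required property. ∎

## C Proofs for Section 4

As in Section 4.3, for Theorems 2 and 3 it suffices to argue along subsequences of an arbitrary sequence of instances.

### C.1 Theorem 2

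Use Appendix B with $r=0$. Each group has one index $s=g$, and $L=0$. By (8), $v_g=-\beta_g\varepsilon/\sigma$. Hence $\mathbb E[v_g\mid\mathcal D]=-\beta_g\rho$, and $\bar W_b=0$ by independence. So (12) says that
$$\psi_g(G_g)m_g=\beta_g\mathcal Q_{gg}\rho,$$
up to an error of $C\delta^3+o(1)$ in $\|\cdot\|_0$. Since $y=\sigma^2\rho+\sum_g\beta_gm_g$, we have, up to the same error,
$$y=V\rho+\sum_g\beta_g(I-\psi_g(G_g))m_g,\qquad V=\sigma^2I+\sum_g\beta_g^2\mathcal Q_{gg}.$$

Put $V'=\delta^{-1/2}\sum_g(I-\psi_g(G_g))^2$ and $\Omega=(V+V')^{-1}$. Then $\sigma^2\Omega=\Omega_\varphi$ for bounded continuous $\varphi_g\ge0$ vanishing at zero. Up to the same error again,
$$\Omega y-\rho=-\Omega V'\rho+\sum_g\beta_g\,\Omega(I-\psi_g(G_g))m_g .$$

We have $V'\Omega^2V'\preceq\sigma^{-2}V'$, so (5) and (10) give $\|\Omega V'\rho\|_0^2\le C\sqrt\delta+o(1)$. Also $\|\Omega(I-\psi_g(G_g))\|^2\le\sigma^{-2}\sqrt\delta$. Thus $\mathbb E|\Omega y-\rho|^2\le C\sqrt\delta+o(1)$. Lemmas 1 and 2(b) now give
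$$1/R(h_\varphi)\ge1/R^*-C\sqrt\delta-o(1).$$
Since $R^*\le C$ and $\delta$ is arbitrary, the theorem follows. ∎

### C.2 Theorem 3

*Group ridge.* Given a sequence of $\lambda$, pass to a subsequence along which the $1/\lambda_g$ converge. The maximizer $s$ in Lemma 2(b) is bounded, so we may assume that it converges too. On $\mathcal B$, the matrix $s\Omega_\varphi$ is then eventually as close as we like to a fixed polynomial. Lemma 2 gives $1/R(\widehat h)\ge1/R(h_\lambda)-o(1)$.

*Polynomial predictors.* Let $h$ be equivariant of degree at most $d_0$. Let $\sqrt NF_i(X,y)$ be its residual when observation $i$ is the test point. Then $\mathbb E|F|^2=R(h)$ and $\operatorname{div}_yF=N$. The average
$$\bar F(X,y)=\int_{O(N)}O^\top F(OX,Oy)\,dO$$
has the same divergence, and $\mathbb E|\bar F|^2\le R(h)$.

The polynomial $\langle u,\bar F(X,y)\rangle$ is linear in $u$ and invariant under $O(N)\times\mathcal U$. By the first fundamental theorem for orthogonal groups (Weyl, 1939), it is a combination of complete pairwise contractions of indices. In each contraction, the chain that starts at $u$ ends at $y$ and equals some $u^\top G_ay$. Hence $\bar F$ lies in the span of the vectors $G_ay$ with $|a|\le d_0$. Let $\Pi$ project onto this span. Stein's lemma gives
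$$\sigma^2=(\mathbb E\langle\bar F,\varepsilon\rangle)^2\le R(h)\,\mathbb E|\Pi\varepsilon|^2 .$$

Pass to a subsequence along which $\sigma$ converges and $H,t$, restricted to these words, converge to $\bar H,\bar t$. Suppose that $\bar H$ is invertible. Then (7) and the bound $|\Pi\varepsilon|\le|\varepsilon|$ give $\sigma^{-2}\mathbb E|\Pi\varepsilon|^2\to\bar t^\top\bar H^{-1}\bar t$. This is the limit of $J(P_c)$ for $c=\bar H^{-1}\bar t$. By Lemma 2(a), $1/R(h)\le1/R(\widehat h)+o(1)$.

To prove invertibility, fix $c\ne0$ and note that $c^\top Hc\ge\sigma^2\mathbb E\tau(P_c^\top P_c)$. Let $a$ be a longest word with $c_a\neq0$, and let $k$ be its length. The case $k=0$ is clear.

Write $X=X'+(BN)^{-1/2}\Xi$, where $\Xi$ has i.i.d. standard Gaussian entries and is independent of $X'$. Fix $i\ne j$ and condition on $X'$. Choose distinct rows $i=i_0,\dots,i_k=j$, and distinct columns $j_1,\dots,j_k$ in the groups listed by $a$. In $(P_c)_{ij}$, the monomial $\prod_l\Xi_{i_{l-1}j_l}\Xi_{i_lj_l}$ has coefficient $c_a(BN)^{-k}$.

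These monomials are distinct orthonormal Hermite polynomials of top degree, so this is also their Hermite coefficient. Their number is of order $N^{2k-1}$. Bessel's inequality gives $\mathbb E(P_c)_{ij}^2\gtrsim1/N$, and so $c^\top\bar Hc>0$. ∎

### C.3 Theorem 4

In this proof $C$ denotes an absolute constant.

**A rigid covariance.** Kassabov (2007) proved that the symmetric groups have generating sets of bounded size $k$ whose Cayley graphs have a uniform spectral gap. Let $O_1,\dots,O_k$ be the images of these generators in the standard $m$-dimensional representation of the symmetric group on $m+1$ letters. This representation is absolutely irreducible, so conjugation fixes no nonzero traceless matrix. The spectral gap gives, for all $M\in\mathbb R^{m\times m}$,
$$\operatorname{dist}_F(M,\mathbb RI)\le C\sum_j\|[O_j,M]\|_F .$$

Define symmetric block matrices with $m\times m$ blocks indexed by $0,\dots,k+1$:

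- $A_1=\operatorname{diag}(jI)_{j=0}^{k+1}$.
- Above the diagonal, $A_2$ has blocks $I$ at $(0,j)$ for $1\le j\le k+1$, and $O_j$ at $(j,j+1)$ for $1\le j\le k$. Its other blocks on or above the diagonal vanish.

For a matrix $M$ of this size, $[A_1,M]$ controls the off-diagonal blocks of $M$. Given that, $[A_2,M]$ controls the differences $M_{jj}-M_{00}$, and then the commutators $[O_j,M_{00}]$. Put
$$\Sigma=I+c\begin{pmatrix}A_1&I\\I&A_2\end{pmatrix},$$
where the absolute constant $c>0$ is small enough that the spectrum lies in $[1/2,3/2]$.

For $M=\operatorname{diag}(M_1,M_2)$, the blocks of $[\Sigma,M]$ are $c[A_1,M_1]$, $c[A_2,M_2]$ and $\pm c(M_2-M_1)$. Hence $\operatorname{dist}_F(M,\mathbb RI)\le C\|[\Sigma,M]\|_F$. For an orthogonal matrix, the distance to $\{\pm I\}$ is at most twice the distance to $\mathbb RI$. Thus
$$\min_{s=\pm1}\|sM-I\|_F\le C\|[\Sigma,M]\|_F\qquad(M\in\mathcal U).\tag{15}$$
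Choose $m$ so that $p/n\to\zeta$, and draw $w$ uniformly from $\{\pm p^{-1/2}\}^p$.

**The oracle has small risk.** By (6), we may use any predictor that knows $(\Sigma,w)$ and receives data from $U\theta$, with $U$ Haar distributed. Let $\widehat\Sigma$ be the training sample covariance. Let $\widehat U\in\mathcal U$ minimize $\|\widehat U\Sigma\widehat U^\top-\widehat\Sigma\|$, and put $M=U^\top\widehat U$. Then
$$\|[\Sigma,M]\|\le2\|\widehat\Sigma-U\Sigma U^\top\|.$$
The right side has second moment at most $C\zeta$. Let $s$ be the sign in (15). Since $M$ is independent of $w$ and $\mathbb Eww^\top=I/p$, we obtain $\mathbb E|s\widehat Uw-Uw|^2\le C\zeta$.

Predict with the coefficient vector $\widehat s\,\widehat Uw$, where the sign $\widehat s$ minimizes the training error. Let $\mathbf X$ be the unnormalized training design. Projecting onto the line spanned by $\mathbf X\widehat Uw$ gives
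$$|\widehat s-s|\,|\mathbf X\widehat Uw|\le2|\mathbf X(s\widehat Uw-Uw)|+2\sigma|\nu|,\qquad\nu\sim\mathcal N(0,1).$$
For small $\zeta$, the spectrum of $\widehat\Sigma$ lies in $[1/4,2]$ with probability tending to one. Hence $\mathbb E|\widehat s\,\widehat Uw-Uw|^2\le C\zeta+o(1)$, and
$$\mathbb E_wR^*\le\sigma^2+C\zeta+o(1).$$

**Every single predictor has large risk.** For any $h_n$, the average risk is at least the Bayes risk, so
$$\mathbb E_wR(h_n)\ge\sigma^2+\tfrac12\sum_j\mathbb E\operatorname{Var}(w_j\mid\text{training data}).$$
Revealing the other coordinates of $w$ can only decrease each expected variance. The posterior mean of $\sqrt p\,w_j$ is then $\tanh u_j$. Given the design and $w$, the variable $u_j$ is Gaussian with mean $\pm\alpha_j$ and variance $\alpha_j$, where $\alpha_j=|\mathbf Xe_j|^2/(p\sigma^2)$.

Since $n/(p\sigma^2)\to\zeta$, we have $\mathbb E\tanh^2u_j\le\mathbb E(\alpha_j+\alpha_j^2)\le C\zeta$. Therefore $\mathbb E_wR(h_n)\ge\sigma^2+(1-C\zeta)/2$.

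Subtracting the two bounds gives $\mathbb E_w[R(h_n)-R^*]\ge\frac12-C\zeta-o(1)$. For small $\zeta$ and large $n$, this exceeds $\frac13$. ∎
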